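# Transport Between Markov Processes Without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional flow matching transports one Markov process to another using a velocity that depends on the current source and target states. The velocity is trained on independent pairs of states, but generation makes the two states dependent. The existing rollout guarantee bridges this gap with a coverage assumption. We show that the gap is real: for every pair of regular sub-Gaussian processes on $\mathbb R^d$ with full-dimensional noise, there is a class of three velocities on which least squares needs $e^{\Omega(d)}$ transitions to generate two steps accurately. We then remove coverage in two ways. First, composing three learned flows through the initial pair of states gives a rollout whose error is controlled by the training risk, with no retraining. Second, for smooth finite classes, a self-consistency tournament learns the velocity at rate $\widetilde O(1/m)$ under the population rollout distribution. It uses only the two independent trajectories of length $m$, and that distribution may be singular with respect to the training distribution.

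## 1 Introduction

Kumar, Nagaraj, Roy and Sarkar (2026) learn a transport between Markov processes from one source and one target trajectory. They fit a velocity $v$ whose flow $\Phi^v_{x,y}$ should carry the source transition $P_X(x,\cdot)$ to the target transition $P_Y(y,\cdot)$. A fresh source trajectory $x'$ is then transformed by the *direct rollout*

$$\widehat y_{i+1}=\Phi^v_{x'_i,\widehat y_i}(x'_{i+1}).\tag{1}$$

We call $(x,y)$ the *context* of the flow. Training contexts follow the product of the two stationary laws. Contexts in (1) do not, because $\widehat y_i$ is computed from $x'_i$. Unlike the compounding error familiar from autoregressive models, this shift is present even for the exact velocity: the purpose of a transport is to make its output depend on its input.

Kumar et al. handle the shift by assuming *coverage*, meaning that each candidate's error at generated contexts is at most $C_{\rm roll}$ times its training risk. They leave its verification for broad classes open. We ask whether it is needed:

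*Does a flow trained on **independent** states contain enough information to transport at the **dependent** states that it generates?*

It does, although least squares followed by (1) can fail to use that information.

**Our approach.** Each state in a generated context is typical on its own, and only the combination is atypical. We therefore pair each state with an independent partner. The initial pair $(x_\circ,y_\circ)=(x'_0,\widehat y_0)$ supplies such partners and gives the route

$$P_X(x,\cdot)\xrightarrow{\ \Phi_{x,y_\circ}\ }P_Y(y_\circ,\cdot)\xrightarrow{\ \Phi_{x_\circ,y_\circ}^{-1}\ }P_X(x_\circ,\cdot)\xrightarrow{\ \Phi_{x_\circ,y}\ }P_Y(y,\cdot),\tag{2}$$

which avoids the context $(x,y)$. The same idea lets a candidate simulate regression data at a context that training never visits, and be tested against those data.

### 1.1 Our results

**Lower bound.** One step of the exact rollout creates a covariance between source and output of at least half the irreducible flow matching loss (Lemma 1). In high dimension this moves constant probability onto a set of exponentially small training probability. Theorem 1 deduces an exponential lower bound for least squares with the direct rollout. It holds for every model in a broad family.

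**Generation without coverage.** We call the recursion based on (2) the *anchored rollout*. Let $v$ be any Lipschitz velocity with training risk $\epsilon$.

- If the learned transitions are $\rho$-contractive, Theorem 2 gives Wasserstein error $O(\sqrt\epsilon/(1-\rho))$ at all times. This is the rate of Kumar et al. without $C_{\rm roll}$.
- If the target transitions have Fisher information $\mathcal I_Y$ and a little noise is added at each step, Theorem 3 gives squared Hellinger error $O(n\sqrt{\mathcal I_Y\epsilon})$ for the whole trajectory of length $n$. This requires neither contraction nor continuity in the context.

**Estimation without coverage.** Anchoring need not preserve the coupling between source and output. Theorem 4 recovers the original transport by changing the estimator. It selects a member of a smooth finite class $\mathcal V$ whose risk along $n$ steps of the population rollout is $O((n+K)\log|\mathcal V|/m)$, where $K$ is a mixing time. For contractive classes, its direct rollout tracks the population rollout to within $\widetilde O(m^{-1/2})$ at all times.

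### 1.2 Related work

The closest result is Theorem 2 of Kumar et al. (2026). They avoid coverage only for a scalar linear Gaussian class. Xu (2026) bounds path errors of learned kernels under occupancy coverage, and Armegioiu (2026) bounds rollouts by one-step errors measured under the generated law. Zhou (2026) shows that small velocity error need not control a discretized sampler. In our lower bound every ODE is solved exactly.

Block et al. (2023) control compounding error by adding noise in both training and execution. We borrow the execution noise, but Theorem 1 shows that small noise alone does not correct the shift studied here. Ross et al. (2011) and Huang et al. (2026) train on a model's own rollouts, using expert labels or observed futures. Our data contain no target transitions from generated states.

Route (2) is a self-corrector in the spirit of Blum, Luby and Rubinfeld (1993). It also resembles translation through a shared latent (Su et al., 2023) and the completion of a bilinear predictor's fourth block from the other three (Netanyahu et al., 2023; Simchowitz et al., 2023). We need no separately trained latent model and no low-rank structure.

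Our estimator combines median-of-means tournaments (Lugosi and Mendelson, 2020), consistency tests on other candidates' rollouts (Jiang et al., 2017), and a doubly robust correction (Robins et al., 1994). Guan et al. (2026) use a doubly robust flow matching loss with inverse propensity weights. Such weights need not exist here, and we run the flow backwards instead.

## 2 Preliminaries and notation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $W_2$ for quadratic Wasserstein distance, and $H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$. The Hellinger distance $H$ is a metric, does not increase under marginalization, and satisfies $\mathrm{TV}\le\sqrt2H$. Since $q\le2p+2(\sqrt p-\sqrt q)^2$,

$$\mathbb E_{\mu'}f\le2\,\mathbb E_\mu f+4cH^2(\mu,\mu')\qquad\text{whenever }0\le f\le c.\tag{3}$$

A random vector $X$ is $\nu$-sub-Gaussian if $\mathbb Ee^{\langle w,X-\mathbb EX\rangle}\le e^{\nu^2\|w\|^2/2}$ for all $w$. Each centered coordinate then has $L^2$ norm at most $\nu$ and $L^4$ norm at most $2\nu$.

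If $P_Y(y,\cdot)$ has density $p_y$, its average Fisher information is $\mathcal I_Y=4\,\mathbb E\int\|\nabla\sqrt{p_y}\|^2$, with $y$ stationary. We define $\mathcal I_X$ in the same way.

**Mixing.** For a stationary Markov process $(o_i)$, let $\beta_k$ be the total variation distance between $\mathrm{Law}(o_0,o_k)$ and the product of its marginals.

**Flow matching.** At a context $(x,y)$, draw $a\sim P_X(x,\cdot)$, $b\sim P_Y(y,\cdot)$ and $t\sim\mathcal U(0,1)$ independently. Set

$$z_t=(1-t)a+tb,\qquad h=(t,z_t,x,y),\qquad v^\star(h)=\mathbb E[b-a\mid h],\qquad\xi=v^\star(h)-(b-a).$$

The conditional error of a velocity $v$ is $\ell_v(x,y)=\mathbb E[\|v(h)-v^\star(h)\|^2\mid x,y]$. We write $\Phi^v_{x,y}$ for the time-one map of $\dot z=v_t(z,x,y)$, and $\Phi^\star=\Phi^{v^\star}$.

## 3 Problem and model

**Model 1 (Stationary transport).** The kernels $P_X,P_Y$ on $\mathbb R^d$ have stationary laws $\pi_X,\pi_Y$ with means $\mu_X,\mu_Y$. All stationary and transition laws have finite second moments, and both mixing profiles tend to zero. We observe independent stationary trajectories $x_{0:m}$ and $y_{0:m}$. Generation uses a fresh stationary source $x'$ and an independent initial state $\widehat y_0\sim\pi_Y$.

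Write $\Pi=\pi_X\otimes\pi_Y$. The *training risk* is $R(v)=\mathbb E_\Pi\ell_v$. Let $y^\star$ be the direct rollout of $v^\star$, and let $\Gamma_i=\mathrm{Law}(x'_i,y^\star_i)$. The *rollout risk* is

$$R_n(v)=\frac1n\sum_{i<n}\mathbb E_{\Gamma_i}\ell_v .$$

**Problem 1 (Transport without coverage).** Under Model 1, learn an accurate transport without assuming any relation between a candidate's errors at generated contexts and at training contexts.

We make the following assumption throughout.

**Assumption 1 (Flow regularity).** Every velocity considered, including $v^\star$, is Borel. At every context it satisfies $\int_0^1\|v_t(0,x,y)\|\,dt<\infty$ and is $L_t$-Lipschitz in $z$, where $\Lambda=\int_0^1L_t\,dt<\infty$.

Under this assumption, the flow of $v^\star$ started from $P_X(x,\cdot)$ has the law of $z_t$ at each time $t$. Consequently $y^\star$ is a stationary target trajectory (Kumar et al., 2026, Propositions 1 and 2), and each $\Gamma_i$ is a coupling of $\pi_X$ and $\pi_Y$.

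For statistical results we use the assumptions of that paper, with the noise condition imposed at every context.

**Assumption 2 (Candidate class and noise).** The class $\mathcal V$ is finite and contains $v^\star$. Every $v\in\mathcal V$ satisfies

$$\big(\mathbb E_\Pi\|v(h)-v^\star(h)\|^4\big)^{1/4}\le C_{4\to2}\sqrt{R(v)}<\infty.\tag{4}$$

At every context, $\xi$ is $\nu$-sub-Gaussian given $h$.

Fix $\delta\in(0,1)$. Let $K$ be the first lag at which the process $(x_i,x_{i+1},y_i,y_{i+1})$ has $\beta_K\le\delta/(3m)$. By marginalization, the source and target obey the same bound at lag $K$.

The least-squares estimator $\widehat v$ minimizes over $\mathcal V$ the loss

$$\widehat L(v)=\frac1m\sum_{i<m}\int_0^1\big\|v_t\big((1-t)x_{i+1}+ty_{i+1},x_i,y_i\big)-(y_{i+1}-x_{i+1})\big\|^2dt .$$

Theorem 1 of Kumar et al. states that, under Assumption 2, if $m\ge128C_{4\to2}^4K\log(6K|\mathcal V|/\delta)$, then with probability at least $1-\delta$,

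$$R(\widehat v)\le\epsilon_m:=128\,C_{4\to2}^4\nu^2\,\frac{K\log(6K|\mathcal V|/\delta)}m.\tag{5}$$

> **Algorithm 1: Anchored rollout**
>
> *Input:* velocity $v$, source $x'_{0:n}$, initial state $\widehat y_0$, noise level $\sigma\ge0$.
>
> 1. Set $(x_\circ,y_\circ)=(x'_0,\widehat y_0)$.
> 2. Define $U^v_x=(\Phi^v_{x_\circ,y_\circ})^{-1}\circ\Phi^v_{x,y_\circ}$ and $\Psi^v_{x,y}=\Phi^v_{x_\circ,y}\circ U^v_x$.
> 3. For $i=0,\dots,n-1$, set $\widehat y_{i+1}=\Psi^v_{x'_i,\widehat y_i}(x'_{i+1})+\sigma g_{i+1}$, with fresh $g_{i+1}\sim\mathcal N(0,I_d)$.

The inverse is computed by solving the ODE backwards, so a step costs three solves. Replacing $\Psi$ by $\Phi$ in step 3 defines the direct rollout with noise level $\sigma$.

## 4 Main results

We first show that the direct rollout needs coverage. We then remove the need by changing generation, and finally by changing estimation. Proofs are in Appendix A.

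### 4.1 The direct rollout leaves the training distribution

Flow matching lowers the quadratic cost of the independent coupling (Liu et al., 2023). In the Markov setting, that reduction is a lower bound on the shift in contexts.

**Lemma 1 (Dependence after one step).** Under Model 1,

$$\mathbb E\langle x'_1-\mu_X,\;y^\star_1-\mu_Y\rangle\ge\tfrac12\,\mathbb E_\Pi\|\xi\|^2 .$$

With full-dimensional noise, the right side has order $d$. For independent sub-Gaussian states, the inner product has order $\sqrt d$. A candidate can therefore recognize generated contexts and err almost only there.

**Theorem 1 (Exponential lower bound).** For $\alpha,L>0$ there are $c,d_0>0$ with the following property. Take any instance of Model 1 with $d\ge d_0$ such that:

- $v^\star$ satisfies Assumption 1 with $L_t=L$;
- $\pi_X$ and $\pi_Y$ are $1$-sub-Gaussian;
- $W_2(P_Y(y,\cdot),P_Y(y',\cdot))\le\|y-y'\|$ for all $y,y'$;
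- $\mathbb E_\Pi\|\xi\|^2\ge\alpha d$.

Then there are velocities $v^+,v^-$, satisfying Assumption 1 with $L_t=L$ and (4) with $C_{4\to2}=3$, for which the following hold.

(a) $R(v^\pm)\le e^{-cd}$.

(b) For every $\sigma\in[0,c]$, the direct rollout of $v^\pm$ satisfies
$$\mathrm{TV}(\mathrm{Law}(\widehat y_2),\pi_Y)\ge c,\qquad W_2(\mathrm{Law}(\widehat y_2),\pi_Y)\ge c\sqrt d.$$

(c) For every $1\le m\le e^{cd}$, with probability at least $c$, every minimizer of $\widehat L$ over $\{v^\star,v^+,v^-\}$ is $v^+$ or $v^-$.

The error $\sqrt d$ is of the order of the distance between two independent target states. The last hypothesis holds whenever both Fisher informations are $O(d)$, because $\mathbb E_\Pi\|\xi\|^2\ge3d^2/(\mathcal I_X+\mathcal I_Y)$ (Appendix B).

### 4.2 From training risk to a trajectory

Anchoring retains the exactness of the direct rollout.

**Proposition 1 (Exact anchored transport).** With $v=v^\star$ and $\sigma=0$, Algorithm 1 returns a stationary target trajectory independent of $x'_0$. Given $(x_\circ,y_\circ)$, the map $x'_{1:i}\mapsto\widehat y_{1:i}$ is a bijection for every $i$. The output equals $y^\star$ almost surely if $d=1$, or if both kernels have additive noise whose law does not depend on the state.

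The last case includes all synthetic benchmarks of Kumar et al. For a learned velocity, the benefit of anchoring is that $\ell_v(x,y)$ is absent from the next bound.

**Lemma 2 (Three-context bound).** For all $x,y,x_\circ,y_\circ$,

$$\|\Psi^v_{x,y}-\Psi^\star_{x,y}\|_{L^2(P_X(x,\cdot))}\le e^{3\Lambda}\Big(\sqrt{\ell_v(x,y_\circ)}+\sqrt{\ell_v(x_\circ,y_\circ)}+\sqrt{\ell_v(x_\circ,y)}\Big).$$

Along the exact anchored rollout, all three contexts have law $\Pi$. It remains to control the drift of the learned state $\widehat y_i$. One way is contraction of the learned transition $P^v_{x,y}=(\Phi^v_{x,y})_\#P_X(x,\cdot)$.

**Theorem 2 (Wasserstein accuracy).** Suppose $W_2(P^v_{x,y},P^v_{x,y'})\le\rho\|y-y'\|$ for all $x,y,y'$, with $\rho<1$. The anchored rollout of $v$ with $\sigma=0$ can be coupled to a stationary target trajectory $\bar y$ so that

$$\sup_{i\ge0}\|\widehat y_i-\bar y_i\|_{L^2}\le\frac{3e^{3\Lambda}\sqrt{R(v)}}{1-\rho}.$$

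Here contraction is assumed for the learned transitions, whereas Kumar et al. assume it for the true ones. The next theorem assumes it for neither. Define

$$\omega(\sigma)=\mathbb E_{y\sim\pi_Y}H^2\big(P_Y(y,\cdot),\,P_Y(y,\cdot)*\mathcal N(0,\sigma^2I_d)\big).$$

**Theorem 3 (Trajectory accuracy without stability).** Let $\sigma>0$. Let $\mathbb P^v$ be the law of $(x'_{0:n},\widehat y_{0:n})$ under Algorithm 1, and let $\bar y$ be a stationary target trajectory. For a universal constant $C$,

$$H^2(\mathbb P^v,\mathbb P^{v^\star})+H^2\big(\mathrm{Law}(\widehat y_{0:n}),\mathrm{Law}(\bar y_{0:n})\big)\le Cn\Big(\frac{e^{6\Lambda}R(v)}{\sigma^2}+\omega(\sigma)\Big).$$

If the target transitions have densities, then $\omega(\sigma)\to0$ as $\sigma\to0$. If $\mathcal I_Y<\infty$ and $R(v)\le\epsilon$, then $\sigma^2=e^{3\Lambda}\sqrt{\epsilon/\mathcal I_Y}$ makes the right side at most $2Cne^{3\Lambda}\sqrt{\mathcal I_Y\epsilon}$.

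The first term on the left shows that the dependence of the output on the source is learned as well as the output law. A held-out state can replace the exact draw from $\pi_Y$.

**Corollary 1 (Sample complexity).** Assume the conditions of (5) and $\mathcal I_Y<\infty$. Observe the target for $K$ further steps. Run Algorithm 1 with $\widehat v$, with $\widehat y_0=y_{m+K}$, and with $\sigma$ chosen for $\epsilon=\epsilon_m$. With probability at least $1-2\delta$,

$$\mathrm{TV}\big(\mathrm{Law}(\widehat y_{0:n}\mid x_{0:m},y_{0:m}),\ \mathrm{Law}(\bar y_{0:n})\big)\le C'\big(n^2e^{6\Lambda}\mathcal I_Y\epsilon_m\big)^{1/4}+\frac1m,$$

where $C'$ is universal.

### 4.3 Velocity estimation under the rollout distribution

We now keep the direct rollout and seek a candidate with small $R_n$. The law $\Gamma_i$ is unknown and need not have a density relative to $\Pi$. For example, if both processes are i.i.d. standard Gaussian, then $\Gamma_1$ is supported on the diagonal.

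A candidate $v$ can simulate a target transition from $y$ by transporting an unrelated source transition, and a source transition by inverting its flow. Since $v^\star$ is exact at every context, it is consistent with its own simulations along the rollout of *every* rival $w$. Conversely, along the rollout of $v^\star$, these simulations use only contexts of law $\Pi$. A candidate with small training risk that is consistent there must be accurate there.

One simulated endpoint introduces a first-order bias. We cancel it by combining three kinds of samples.

> **Algorithm 2: Self-consistency tournament**
>
> Set $N=\lfloor m/(n+1+2K)\rfloor$ and $J=\lceil8\log(6|\mathcal V|/\delta)\rceil$.
>
> 1. Cut each trajectory into $N$ blocks of $n$ transitions and $N$ single transitions, with gaps of $K$ steps. Form $N$ *episodes*. Each has a source block $x_{0:n}$ and a target block $y_{0:n}$ (reindexed), and spare transitions $(\tilde x,\tilde x^+)$ and $(\tilde y,\tilde y^+)$. It also has independent uniform draws $i\in\{0,\dots,n-1\}$ and $t\in[0,1]$.
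>
> 2. For each episode and ordered pair $(v,w)\in\mathcal V^2$, run $w$ forwards and backwards from $(x^w_0,y^w_0)=(x_0,y_0)$:
> $$y^w_{j+1}=\Phi^w_{x_j,y^w_j}(x_{j+1}),\qquad x^w_{j+1}=(\Phi^w_{x^w_j,y_j})^{-1}(y_{j+1}).$$
> Define the simulators $S^v_X(x)=(\Phi^v_{x,\tilde y})^{-1}(\tilde y^+)$ and $S^v_Y(y)=\Phi^v_{\tilde x,y}(\tilde x^+)$.
>
> 3. Form four samples $(x,y;a,b)$:
> $$\begin{aligned}o_0&=(x_0,y_0;\ x_1,y_1),& o_1&=(x_i,y_i^w;\ x_{i+1},S^v_Y(y_i^w)),\\ o_2&=(x_i^w,y_i;\ S^v_X(x_i^w),y_{i+1}),& o_3&=(x_i,y_i^w;\ S^v_X(x_i),S^v_Y(y_i^w)).\end{aligned}$$
> For $o_k$, put $h_k=(t,(1-t)a+tb,x,y)$, $G_k=v(h_k)-w(h_k)$ and $f_k=\langle G_k,v(h_k)-(b-a)\rangle$. Set
> $$Z_0=f_0-\tfrac12\|G_0\|^2,\qquad Z_1=f_1+f_2-f_3-\tfrac1{12}\sum_{k=1}^3\|G_k\|^2.$$
>
> 4. Form $J$ groups of $\lfloor N/J\rfloor$ episodes. Let $T_r(v,w)$ be a median of the group means of $Z_r$. Return
> $$\widetilde v\in\arg\min_{v\in\mathcal V}\ \max_{w\in\mathcal V,\ r\in\{0,1\}}T_r(v,w).$$

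**Assumption 3 (Smooth class).** Every $v\in\mathcal V$ is twice continuously differentiable in $z$, with first and second derivatives of operator norm at most $L$. Also $\|v(h)-w(h)\|\le B$ for all $v,w\in\mathcal V$ and all $h$.

**Theorem 4 (Rollout risk from independent trajectories).** Under Model 1 and Assumptions 1–3, suppose $N\ge J$. With probability at least $1-\delta$,

$$R_n(\widetilde v)\le C\,(1+B+\nu\sqrt d)^3\,\frac{(n+K)\log(6|\mathcal V|/\delta)}m,$$

where $C$ depends only on $L$ and $C_{4\to2}$.

The order $1/m$ cannot be improved. Two Gaussian targets whose transition means differ by a constant of order $m^{-1/2}$ cannot be reliably distinguished, and their velocities have squared distance of order $1/m$ at every context.

**Corollary 2 (Direct rollout).** Suppose also that $\|\Phi^v_{x,y}(a)-\Phi^v_{x,y'}(a)\|\le\rho\|y-y'\|$ for all $v\in\mathcal V$ and all $x,y,y',a$, with $\rho<1$. Take $n=\lceil\log m/(1-\rho)\rceil$ and $V^2=2\,\mathbb E_{\pi_Y}\|y-\mu_Y\|^2$. The direct rollouts of $\widetilde v$ and $v^\star$ from the same source and initial state satisfy

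$$\sup_{j\ge0}\|\widehat y_j-y^\star_j\|_{L^2}\le2e^\Lambda\sqrt{\frac{nR_n(\widetilde v)}{1-\rho}}+\frac{4V}m .$$

**Remark (Comparing the upper and lower bounds).** Appendix B gives one model and one class that satisfy the hypotheses of all four theorems. There, least squares with the direct rollout needs $e^{\Omega(d)}$ transitions. Anchoring the same fitted velocity gives error $e^{-\Omega(d)}$, and Algorithm 2 identifies $v^\star$ from $\widetilde O(\sqrt d)$ transitions. The improvement therefore comes from the algorithms and not from the added assumptions.

## 5 Conclusion

The direct rollout leaves its training distribution after one step, and least squares can need exponentially many observations to compensate. Independent trajectories nevertheless suffice, because the flow at a dependent context can be replaced by, or tested against, flows at independent contexts.

Our guarantees use a stationary fresh source and exact ODE solves. We do not claim that the exponent in Theorem 3 or the dimension factor in Theorem 4 is optimal. Algorithm 2 enumerates pairs of candidates, and an efficient version remains open.

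## A Proofs

Throughout, $M=e^\Lambda$.

### A.1 Single flows and their composition

The following extends Proposition 4 of Kumar et al. (2026) to inverse flows and higher moments.

**Lemma 3 (One flow).** The map $\Phi^v_{x,y}$ is a bijection, and it and its inverse are $M$-Lipschitz. For $a\sim P_X(x,\cdot)$ and $b\sim P_Y(y,\cdot)$, let $\Delta$ be either

$$\Phi^v_{x,y}(a)-\Phi^\star_{x,y}(a)\qquad\text{or}\qquad(\Phi^v_{x,y})^{-1}(b)-(\Phi^\star_{x,y})^{-1}(b).$$

Then $\|\Delta\|_{L^p}\le M\|v(h)-v^\star(h)\|_{L^p}$ for $1\le p\le\infty$, with the context fixed.

*Proof.* The first claim is Gronwall's inequality in each direction of time. Let $z^\star_t$ be the population flow started at $a$ at time $0$, or at $b$ at time $1$. In either case $z^\star_t$ has the law of $z_t$. Gronwall's inequality gives $\|\Delta\|\le M\int_0^1\|(v_t-v^\star_t)(z^\star_t,x,y)\|\,dt$, and Jensen's inequality finishes the proof. ∎

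*Proof of Lemma 2.* Under $v^\star$, the inputs to the three flows have the laws shown in (2). At each stage, the learned map amplifies the previous error by at most $M$ and adds the error in Lemma 3. With norms in $L^2(P_X(x,\cdot))$, this gives

$$\|U^v_x-U^\star_x\|\le M^2\sqrt{\ell_v(x,y_\circ)}+M\sqrt{\ell_v(x_\circ,y_\circ)}\tag{6}$$

and $\|\Psi^v_{x,y}-\Psi^\star_{x,y}\|\le M\|U^v_x-U^\star_x\|+M\sqrt{\ell_v(x_\circ,y)}$. ∎

*Proof of Proposition 1.* Given the joint history through time $i$, the state $x'_{i+1}$ has law $P_X(x'_i,\cdot)$. By (2), $\widehat y_{i+1}$ then has law $P_Y(\widehat y_i,\cdot)$. The history includes $x'_0$, so conditionally on $x'_0$ the output is a stationary target trajectory. Each $\Psi^\star_{x,y}$ is a bijection, so the source can be recovered recursively.

For the last claim, it suffices to show that $\Psi^\star_{x,y}=\Phi^\star_{x,y}$ holds $P_X(x,\cdot)$-almost everywhere. If $d=1$, both are increasing homeomorphisms with the same pushforward, so they agree at every quantile of $P_X(x,\cdot)$.

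Now let the next states be $f(x)+\eta^X$ and $g(y)+\eta^Y$. The interpolations at different contexts are translates of one another by $(1-t)f(x)+tg(y)$. Hence $\Phi^\star_{x,y}(a)=g(y)+T(a-f(x))$ almost everywhere, for a single bijection $T$. Composing the three maps gives the same expression. ∎

### A.2 The lower bound

*Proof of Lemma 1.* Jensen's inequality along the population flow gives

$$\mathbb E\|y^\star_1-x'_1\|^2\le\mathbb E_\Pi\|v^\star(h)\|^2=\mathbb E_\Pi\|b-a\|^2-\mathbb E_\Pi\|\xi\|^2 .$$

The pair $(a,b)$ has law $\Pi$, and $(x'_1,y^\star_1)$ has the same marginals. Expanding the squares proves the claim. ∎

*Proof of Theorem 1.* We find a set that is likely under $\Gamma_1$ and rare under $\Pi$, and shift the flow on that set. A tiny additional perturbation then makes least squares prefer the shifted flow. Note that $\alpha\le2$, because $\mathbb E_\Pi\|\xi\|^2$ is at most the total variance of $b-a$.

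**The separating set.** Write $\bar x=x-\mu_X$ and $\bar y=y-\mu_Y$ in this proof, and define

$$F=\|\bar x+\bar y\|-\|\bar x-\bar y\|,\qquad W=\|\bar x+\bar y\|+\|\bar x-\bar y\|,\qquad\tau=\alpha\sqrt d/3 .$$

Then $FW=4\langle\bar x,\bar y\rangle$, $|F|\le W$, and $W^2\le4(\|\bar x\|^2+\|\bar y\|^2)$. Under any coupling of $\pi_X$ and $\pi_Y$, it follows that $\mathbb EW\le3\sqrt d$ and $\mathbb EW^4\le1024d^2$. Under $\Gamma_1$, Lemma 1 gives

$$2\alpha d\le\mathbb E[FW]\le\tau\,\mathbb EW+\mathbb E[W^2\mathbf 1\{F>\tau\}]\le\alpha d+32d\sqrt{\Gamma_1(F>\tau)} .$$

Thus $\Gamma_1(F>\tau)\ge p:=\alpha^2/1024$.

If $F>\tau/2$, then $\langle\bar x,\bar y\rangle\ge F^2/4>sd$, where $s=\alpha^2/144$. Let $g$ be an independent standard Gaussian vector. For $0\le\theta\le1/2$,

$$\mathbb E_\Pi e^{\theta\langle\bar x,\bar y\rangle}\le\mathbb Ee^{\theta^2\|\bar x\|^2/2}=\mathbb Ee^{\theta\langle\bar x,g\rangle}\le\mathbb Ee^{\theta^2\|g\|^2/2}=(1-\theta^2)^{-d/2}\le e^{\theta^2d}.$$

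Taking $\theta=s/2$ yields $\Pi(F>\tau/2)\le q:=e^{-s^2d/4}$.

**The direction.** Let $r=b-a$. Let $\Xi=\int_0^1\xi\,dt$, with the endpoints and a context of law $\Pi$ held fixed. Since $\mathbb E[\xi\mid h]=0$, we have $\mathbb E\langle\Xi,\mathbb Er-r\rangle=\mathbb E\|\xi\|^2\ge\alpha d$. Cauchy–Schwarz gives $\mathbb E\|\Xi\|^2\ge\alpha^2d/2$. Choose a coordinate vector $u$ with $\mathbb E\langle u,\Xi\rangle^2\ge\alpha^2/2$.

**The candidates.** Put

$$\kappa=\tau/16,\qquad\phi=\tfrac18\min\{(F-\tau/2)_+,\ \tau/2\},\qquad\eta=2(1+L)\kappa q^{1/4}.$$

The function $\phi(x,y)$ is $\frac14$-Lipschitz in $y$. It vanishes on $\{F\le\tau/2\}$ and equals its maximum $\kappa$ on $\{F>\tau\}$. Define

$$v^\pm_t(z,x,y)=v^\star_t(z-t\phi u,x,y)+\phi u\pm\eta u .$$

These velocities satisfy Assumption 1. Moreover $v^\pm-v^\star=\pm\eta u+\zeta$ with $\|\zeta\|\le(1+L)\phi$, so $\|\zeta\|_{L^4}\le\eta/2$ under $\Pi$. The $L^2$ and $L^4$ norms of $v^\pm-v^\star$ therefore lie in $[\eta/2,3\eta/2]$. This proves (4) with constant $3$. Since $\eta$ is exponentially small in $d$, it also proves (a).

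**The rollout.** If $z_t$ follows $v^\pm$, then $z_t-t\phi u$ follows $v^\star\pm\eta u$. By Gronwall's inequality,

$$\|\Phi^{v^\pm}_{x,y}(a)-\Phi^\star_{x,y}(a)-\phi(x,y)u\|\le e^L\eta.\tag{7}$$

The initial context has law $\Pi$, so

$$\mathbb E\|\widehat y_1-y_1^\star\|\le\kappa q+e^L\eta+\sigma\sqrt d\le2e^L\eta+\sigma\sqrt d.$$

Given the history through time $1$, the vector $\Phi^\star_{x'_1,\widehat y_1}(x'_2)$ has law $P_Y(\widehat y_1,\cdot)$. Couple it optimally to $y^\dagger\sim P_Y(y_1^\star,\cdot)$, whose unconditional law is $\pi_Y$. By (7) and the Lipschitz bounds on $P_Y$ and $\phi$,

$$\widehat y_2=y^\dagger+\phi(x'_1,y^\star_1)u+E,\qquad\mathbb E\|E\|\le5e^L\eta+3\sigma\sqrt d .$$

Recall that $\kappa=\alpha\sqrt d/48$. For large $d$ and small $\sigma$,

$$\mathbb P\big(\langle u,\widehat y_2-\mu_Y\rangle>\kappa/2\big)\ge p-4\,\mathbb E\|E\|/\kappa-e^{-\kappa^2/32}\ge p/2,$$

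whereas $\pi_Y(\langle u,y-\mu_Y\rangle>\kappa/4)\le e^{-\kappa^2/32}\le p/4$. Under every coupling of these two laws, the states are at distance at least $\kappa/4$ with probability at least $p/4$. This proves (b).

**Least squares.** Let $D_i$ be the value of $\langle u,\Xi\rangle$ at the $i$th training transition, and let $\bar D$ be the average. With probability at least $1-mq$, the function $\phi$ vanishes at every training context. On that event,

$$\widehat L(v^\pm)-\widehat L(v^\star)=\eta^2\pm2\eta\bar D.\tag{8}$$

The $D_i$ are stationary martingale differences with $\mathbb ED_i^2\ge\alpha^2/2$ and $\|D_i\|_{L^4}\le2\|\langle u,r-\mathbb Er\rangle\|_{L^4}\le8$. Burkholder's inequality gives $\mathbb E(\sum_iD_i)^4=O(m^2)$. By the Paley–Zygmund inequality, $|\bar D|\ge\alpha/(2\sqrt m)$ with probability at least $c'\alpha^4$, for a universal $c'>0$.

For small $c$, large $d$ and $m\le e^{cd}$, we have $\eta\sqrt m<\alpha$ and $mq\le c'\alpha^4/2$. One of the two differences in (8) is then negative with probability at least $c'\alpha^4/2$. This proves (c). ∎

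### A.3 Accuracy of the anchored rollout

*Proof of Theorem 2.* We construct $\bar y$ step by step, starting from $\bar y_0=\widehat y_0$. Let $\mathcal H_i$ be generated by $x'_{0:i}$, $\widehat y_0$ and the auxiliary randomness used so far. Given $\mathcal H_i$, the vector

$$A=\Phi^v_{x_\circ,\widehat y_i}\big(U^\star_{x'_i}(x'_{i+1})\big)$$

has law $P^v_{x_\circ,\widehat y_i}$. Using fresh randomness, couple $A$ optimally to $A'\sim P^v_{x_\circ,\bar y_i}$, and couple $A'$ optimally to $\bar y_{i+1}\sim P_Y(\bar y_i,\cdot)$. These couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

Since $x_\circ$ is $\mathcal H_0$-measurable, $\bar y$ is a stationary target trajectory independent of $x_\circ$. Thus $(x'_i,y_\circ)$, $(x_\circ,y_\circ)$ and $(x_\circ,\bar y_i)$ all have law $\Pi$. By (6), contraction and Lemma 3, respectively,

$$\|\widehat y_{i+1}-A\|_{L^2}\le2M^3\sqrt{R(v)},\qquad\|A-A'\|_{L^2}\le\rho\|\widehat y_i-\bar y_i\|_{L^2},\qquad\|A'-\bar y_{i+1}\|_{L^2}\le M\sqrt{R(v)}.$$

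Add the three bounds and sum the geometric series. ∎

Theorem 3 uses a truncated form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). We include a proof.

**Lemma 4 (Subadditivity).** Let $P,Q$ be laws of $n$-step processes with the same initial law. Let $H_i^2$ be the squared Hellinger distance between their $i$th transition laws, as a function of the preceding history. Then

$$H^2(P,Q)\le12\,\mathbb E_P\min\Big\{1,\sum_iH_i^2\Big\}.$$

*Proof.* Call the expectation $\varepsilon$. The event $\mathcal E_i=\{\sum_{j\le i}H_j^2\le1/4\}$ is determined before step $i$. Let $Q'$ use the transition of $Q$ on $\mathcal E_i$ and that of $P$ otherwise. Put $A=\sum_iH_i^2\mathbf 1_{\mathcal E_i}$. Then $A\le1/4$, $\mathbb E_PA\le\varepsilon$, and $P(\mathcal E_n^c)\le4\varepsilon$.

Telescoping the Hellinger affinity over the steps, and then using (3),

$$H^2(P,Q')=\sum_i\int H_i^2\mathbf 1_{\mathcal E_i}\sqrt{dP_{<i}\,dQ'_{<i}}\le\tfrac12\big(\mathbb E_PA+\mathbb E_{Q'}A\big)\le\tfrac12\big(3\varepsilon+H^2(P,Q')\big).$$

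Hence $H^2(P,Q')\le3\varepsilon$, and (3) gives $Q'(\mathcal E_n^c)\le20\varepsilon$. The laws $Q$ and $Q'$ agree on $\mathcal E_n$, so

$$H^2(P,Q)\le H^2(P,Q')+\sqrt{P(\mathcal E_n^c)\,Q'(\mathcal E_n^c)}\le12\varepsilon.\qquad∎$$

*Proof of Theorem 3.* We apply Lemma 4 twice, so that no expectation is taken under the learned rollout.

As in Proposition 1, the output under $\mathbb P^{v^\star}$ is a Markov process independent of $x_\circ$, now with kernel $P_Y*\mathcal N(0,\sigma^2I_d)$. Lemma 4, with $P$ the stationary target law, gives

$$H^2\Big(\pi_X\otimes\mathrm{Law}(\bar y_{0:n}),\ \mathrm{Law}_{\mathbb P^{v^\star}}(x_\circ,\widehat y_{0:n})\Big)\le12n\,\omega(\sigma).\tag{9}$$

Now compare $\mathbb P^{v^\star}$ and $\mathbb P^v$ at a common history. Both draw $x'_{i+1}$ from the same law, and then draw a Gaussian vector of covariance $\sigma^2I_d$. Two such Gaussians whose means differ by $\Delta$ have squared Hellinger distance at most $\|\Delta\|^2/(8\sigma^2)$. With $\gamma=M^6/\sigma^2$, Lemma 2 gives

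$$H_{i+1}^2\le\gamma\big[\ell_v(x'_i,y_\circ)+\ell_v(x_\circ,y_\circ)+\ell_v(x_\circ,\widehat y_i)\big].$$

The first two contexts have law $\Pi$. For the third, apply (3) and (9) to $f=\min\{1,\gamma\sum_{i<n}\ell_v(x_\circ,\widehat y_i)\}$. This gives $\mathbb E_{\mathbb P^{v^\star}}f\le2\gamma nR(v)+48n\omega(\sigma)$. Lemma 4 with $P=\mathbb P^{v^\star}$ now yields

$$H^2(\mathbb P^{v^\star},\mathbb P^v)\le48\gamma nR(v)+576n\,\omega(\sigma).$$

Marginalization, (9) and the triangle inequality give the bound for the output law.

If the transitions have densities, Gaussian smoothing converges in $L^1$, and dominated convergence gives $\omega(\sigma)\to0$. If $\mathcal I_Y<\infty$, convexity of $H^2$ gives, for $g\sim\mathcal N(0,I_d)$,

$$\omega(\sigma)\le\tfrac12\,\mathbb E\int\big(\sqrt{p_y}(z-\sigma g)-\sqrt{p_y}(z)\big)^2dz\le\tfrac{\sigma^2}2\,\mathbb E\int\langle g,\nabla\sqrt{p_y}\rangle^2\,dz=\frac{\sigma^2\mathcal I_Y}8 .$$

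Substituting the stated $\sigma$ finishes the proof. ∎

*Proof of Corollary 1.* Given the first $m$ transitions, $\widehat y_0$ has law $P_Y^K(y_m,\cdot)$. Its total variation distance from $\pi_Y$ has mean at most $\delta/(3m)$, so it is at most $1/m$ with probability at least $1-\delta$. Replacing this initial law by $\pi_Y$ changes the output law by at most the same amount. Apply (5) and Theorem 3. ∎

### A.4 The tournament

*Proof of Theorem 4.* We show that $v^\star$ scores low against every rival, and that a low score against $v^\star$ forces small rollout risk. Write $D=1+B+\nu\sqrt d$ and $\lambda=J/N$. Constants $C$ depend only on $L$ and $C_{4\to2}$. By Assumption 3 we may take $M=e^L$.

**Concentration.** By the Markov property, making a piece of a trajectory independent of the preceding pieces costs at most $\delta/(3m)$ in total variation. There are $4N\le m$ pieces. At a cost of $\delta/3$, we may therefore assume that all pieces are independent, so that the episodes are i.i.d.

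By Chebyshev's inequality, a group mean differs from $\mathbb EZ_r$ by more than $(8\lambda\,\mathbb EZ_r^2)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}$. Hence, with probability at least $1-2\delta/3$,

$$|T_r(v,w)-\mathbb EZ_r|\le(8\lambda\,\mathbb EZ_r^2)^{1/2}\quad\text{for }r=0,1\text{ and all }(v,w)\text{ with }v^\star\in\{v,w\}.\tag{10}$$

We work on this event.

**The score of $v^\star$.** Let $v=v^\star$ and let $w$ be arbitrary. For each fixed $(x,y)$, the vectors $S_X^\star(x)$ and $S_Y^\star(y)$ are independent, with laws $P_X(x,\cdot)$ and $P_Y(y,\cdot)$. They use only the spare transitions, which are independent of the blocks. The context of $o_1$ depends on the source block only through time $i$, and the context of $o_2$ depends on the target block only through time $i$.

In every $o_k$, the endpoints are therefore conditionally independent given the context and have the true transition laws. Assumption 2 gives $\mathbb Ef_k=0$ and $\mathbb Ef_k^2\le\nu^2\mathbb E\|G_k\|^2$. With $Q=\sum_{k=1}^3\mathbb E\|G_k\|^2$, we obtain $\mathbb EZ_1=-Q/12$ and $\mathbb EZ_1^2\le CD^2Q$. By (10),

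$$T_1(v^\star,w)\le-Q/12+CD\sqrt{\lambda Q}\le CD^2\lambda.$$

The same argument applies to $T_0$. The definition of $\widetilde v$ then gives

$$\max\{T_0(\widetilde v,v^\star),\ T_1(\widetilde v,v^\star)\}\le CD^2\lambda.\tag{11}$$

**Training risk.** From now on let $w=v^\star$ and fix $v\in\mathcal V$. Write $g=v-v^\star$, $R=R(v)$ and $R_n=R_n(v)$. Since $f_0=\|G_0\|^2+\langle G_0,\xi\rangle$, we have $\mathbb EZ_0=R/2$ and $\mathbb EZ_0^2\le CD^2R$. By (10),

$$T_0(v,v^\star)\ge R/4-CD^2\lambda.\tag{12}$$

**A common representation of the samples.** The forward process $(x_j,y^w_j)$ and the backward process $(x^w_j,y_j)$ are Markov and start from $\Pi$. They have the same kernel, because

$$(\mathrm{id},\Phi^\star_{x,y})_\#P_X(x,\cdot)=\big((\Phi^\star_{x,y})^{-1},\mathrm{id}\big)_\#P_Y(y,\cdot).$$

The contexts of $o_1,o_2,o_3$ thus all have law $\bar\Gamma=\frac1n\sum_{i<n}\Gamma_i$.

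Draw $(x,y)\sim\bar\Gamma$ independently of the spare transitions, and set

$$a=S^\star_X(x),\qquad b=S^\star_Y(y),\qquad\Delta_1=S^v_X(x)-a,\qquad\Delta_2=S^v_Y(y)-b.$$

Given $(x,y)$, the pairs $(a,\Delta_1)$ and $(b,\Delta_2)$ are independent. The individual laws of $o_1,o_2,o_3$ are therefore those of

$$(x,y;\,a,b+\Delta_2),\qquad(x,y;\,a+\Delta_1,b),\qquad(x,y;\,a+\Delta_1,b+\Delta_2).$$

Only these individual laws enter the bounds below.

The simulators use the contexts $(x,\tilde y)$ and $(\tilde x,y)$. Both have law $\Pi$, since $\bar\Gamma$ has marginals $\pi_X$ and $\pi_Y$. Lemma 3 and (4) give

$$\|\Delta_j\|_{L^4}\le C\sqrt R\qquad\text{and}\qquad\|\Delta_j\|\le CB\ \text{ almost surely},\qquad j=1,2.\tag{13}$$

**Bias.** Suppress $(t,x,y)$. For endpoints $a',b'$, put $z'=(1-t)a'+tb'$ and

$$f(a',b')=\langle g(z'),\ v(z')-b'+a'\rangle .$$

At the exact endpoints, $f(a,b)=\|g(h)\|^2+\langle g(h),\xi\rangle$. Hence $\mathbb Ef(a,b)=R_n$ and $\mathbb Ef(a,b)^2\le CD^2R_n$.

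On the rectangle $\{(a+s_1\Delta_1,\,b+s_2\Delta_2):s_1,s_2\in[0,1]\}$, the residual $v(z')-b'+a'$ has norm at most $\|\xi\|+CB$, by (13). Also $\|g\|\le B$, and the first and second derivatives of $g$ and of the residual are at most $C$. By the product rule, the first and mixed second derivatives of $f$ on the rectangle are at most $C(D+\|\xi\|)$. This quantity has $L^4$ norm at most $CD$.

Integrating the mixed derivative over the rectangle gives

$$\big|f(a,b+\Delta_2)+f(a+\Delta_1,b)-f(a+\Delta_1,b+\Delta_2)-f(a,b)\big|\le C(D+\|\xi\|)\,\|\Delta_1\|\,\|\Delta_2\|.$$

By Hölder's inequality and (13), $\mathbb E[f_1+f_2-f_3]\ge R_n-CDR$. Since $g$ is Lipschitz in $z$, we also have $\mathbb E\|G_k\|^2\le2R_n+CR$ for $k=1,2,3$. Therefore

$$\mathbb EZ_1\ge R_n/2-CDR.$$

**Variance and conclusion.** The bound on first derivatives and (13) give $\|f_k\|_{L^2}\le\|f(a,b)\|_{L^2}+CD\sqrt R$. Also $\mathbb E\|G_k\|^4\le B^2\mathbb E\|G_k\|^2$. Hence $\mathbb EZ_1^2\le CD^2(R_n+R)$, and (10) yields

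$$T_1(v,v^\star)\ge R_n/4-CDR-CD^2\lambda.\tag{14}$$

Inequalities (12) and (14) hold for every $v\in\mathcal V$, so they hold for $\widetilde v$. By (11) and (12), $R(\widetilde v)\le CD^2\lambda$. By (11) and (14), $R_n(\widetilde v)\le CD^3\lambda$. Finally, $\lambda=O\big((n+K)\log(6|\mathcal V|/\delta)/m\big)$. ∎

*Proof of Corollary 2.* Hold $\widetilde v$ fixed and put $e_j=\|\widehat y_j-y^\star_j\|_{L^2}$. Contraction and Lemma 3 give $e_{j+1}\le\rho e_j+M(\mathbb E_{\Gamma_j}\ell_{\widetilde v})^{1/2}$. By Cauchy–Schwarz,

$$e_j\le\bar e:=M\sqrt{nR_n(\widetilde v)/(1-\rho)}\qquad\text{for }j\le n.$$

For $j>n$, restart both recursions at time $j-n$ from one independent draw of $\pi_Y$. By stationarity of the source, the restarted recursions are at $L^2$ distance $e_n$ at time $j$. By contraction, they are within $\rho^n(e_{j-n}+V)$ of $\widehat y_j$ and within $\rho^nV$ of $y^\star_j$, respectively. Thus $e_j\le\bar e+\rho^n(e_{j-n}+2V)$. Since $\rho^n\le1/m\le1/2$, induction gives $e_j\le2\bar e+4V/m$. ∎

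## B Examples for the lower bound

**Finite Fisher information.** Fix the context and $t$, and let $p_x,p_y$ be the two transition densities. The pair $(z_t,r)$, with $r=b-a$, has density $p_x(z-tr)\,p_y(z+(1-t)r)$. Its score in $r$ is

$$S=-t\,\nabla\log p_x(a)+(1-t)\,\nabla\log p_y(b).$$

Integration by parts in $r$ gives $\mathbb E\langle\xi,S\rangle=d$. The two terms of $S$ are independent and centered, so averaging over $t$ and $\Pi$ gives $\mathbb E\|S\|^2=(\mathcal I_X+\mathcal I_Y)/3$. As in the van Trees inequality, Cauchy–Schwarz yields $\mathbb E_\Pi\|\xi\|^2\ge3d^2/(\mathcal I_X+\mathcal I_Y)$.

**Gaussian transitions.** Let $P_X(x,\cdot)=P_Y(x,\cdot)=\mathcal N(x/2,\frac34I_d)$, so that $\pi_X=\pi_Y=\mathcal N(0,I_d)$. With $s_t=t^2+(1-t)^2$, Gaussian conditioning gives

$$v^\star_t(z,x,y)=\frac{(2t-1)z-tx/2+(1-t)y/2}{s_t},\qquad\xi\mid h\sim\mathcal N\Big(0,\frac{3}{4s_t}I_d\Big).$$

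We may take $L=\alpha=1$ and $\nu^2=3/2$, and $\mathcal I_Y=4d/3$. Pinsker's inequality gives $K=O(\log(dm/\delta))$.

The candidates of Theorem 1 are affine in $z$ and satisfy Assumption 3 with $B=O(\sqrt d)$. Their flows are

$$a\mapsto a+(y-x)/2+\phi(x,y)u+\text{a constant vector}.$$

Both contraction hypotheses therefore hold with $\rho=3/4$. By Theorem 2, the anchored rollout of every member of $\{v^\star,v^+,v^-\}$ has error $e^{-\Omega(d)}$ at all times.

Finally, (7), Lemma 3 and $\Gamma_1(F>\tau)\ge p$ give $R_2(v^\pm)=\Omega(d)$. Theorem 4 with $n=2$ gives $R_2(\widetilde v)=\widetilde O(d^{3/2}/m)$. Algorithm 2 thus returns $v^\star$ with probability at least $1-\delta$ from $\widetilde O(\sqrt d)$ transitions.
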